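# Continuum Attention of Fixed Size Is Universal When the Domain or the Data Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformer neural operators are universal approximators, but the known constructions grow as the accuracy improves. We show that no growth is needed on a bounded Lipschitz domain of dimension at least two, under an oscillation condition. The condition is that, along a fixed segment, a derivative of fixed order of each input, or of a polynomial in the boundary graph, changes sign infinitely often. One architecture, made only of softmax attention and affine maps, then approximates every continuous operator on a compact set to every accuracy. Its size depends only on the dimensions and on the order of the condition. Its weights are unrestricted real numbers. The boundary condition holds for certain smooth convex perturbations of the ball, where every compact set of inputs is allowed. The input condition holds almost surely in the lognormal Darcy benchmark, so there the infimum of the mean square error over one architecture is zero. We also prove that uniform attention cannot be universal at fixed size, and that a discretized network of fixed size needs exponentially many grid points to approximate all Lipschitz functionals. Whether oscillation is necessary remains open.

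## 1 Introduction

The transformer of Vaswani et al. (2017) mixes a finite list of tokens by softmax attention. Calvello, Kovachki, Levine and Stuart (2025) replace the list by a function $v:D\to\mathbb R^m$ on a bounded open set $D\subset\mathbb R^d$, and the sums by integrals:

$$
\mathsf A(v;Q,K,V)(x)=\frac{\int_D e^{\langle Qv(x),Kv(y)\rangle}\,Vv(y)\,dy}{\int_D e^{\langle Qv(x),Kv(y)\rangle}\,dy}. \tag{1}
$$

They show that ordinary attention is a quadrature of (1), and that neural operators built from (1) are universal. That is, given a continuous operator $\mathsf G^\dagger$, a compact set $\mathcal K$ and $\varepsilon>0$, some network $\mathsf G(\cdot;\theta)$ satisfies

$$
\sup_{u\in\mathcal K}\|\mathsf G^\dagger(u)-\mathsf G(u;\theta)\|\le\varepsilon .
$$

Their proof takes $Q=K=0$, which reduces (1) to an average, and lets the width depend on $\mathsf G^\dagger$, $\mathcal K$ and $\varepsilon$.

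We ask how small the network can be when queries and keys are used. Under an oscillation condition on the domain or the inputs, its size can be bounded once and for all. In terms of the growth of the parameter count, no further improvement is possible.

The mechanism belongs to the continuum. The tokens in (1) are the points of $D$, so attention can read the boundary and the input at any scale, and it can integrate. If a function $h$ obtained in this way changes sign many times, then the plane curve $h'+ih$ winds many times around the origin. Its angle is an integral, while the cosine of that angle is an algebraic expression in $h$ and $h'$. An attention layer with the angle as key and this expression as value therefore evaluates the cosine on a long interval, whatever the particular $h$. The cosine then reads arbitrary tables from the digits of a single weight.

### 1.1 Literature Review

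**Universality of Transformer Operators.** The theorems of Calvello et al. (2025, Section 5) rest on the averaging neural operator of Lanthaler, Li and Stuart (2023). Furuya, de Hoop and Peyré (2025) prove universality on measures with fixed embedding dimension and unbounded depth, and Furuya et al. (2026) carry this approach to operators. Yan et al. (2026) obtain algebraic size bounds for Hölder operators when the input set has polynomial covering numbers. In each case the size grows with the accuracy.

**Parametric Complexity.** Lanthaler and Stuart (2023) show that ReLU versions of PCA-Net, DeepONet and the Fourier neural operator need size exponential in a power of $1/\varepsilon$ for some Lipschitz operators. Schwab, Stein and Zech (2023) reach algebraic size by using superexpressive activations. Lanthaler (2024) shows that the number of *bits* remains exponential for every architecture. That bound applies to our networks too.

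**Networks of Fixed Size.** Specially chosen activations make finite-dimensional networks of fixed size universal (Maiorov and Pinkus, 1999; Yarotsky, 2021). Yarotsky also shows that the usual activations cannot do this. Li et al. (2026) construct transformers of fixed size for a fixed, finite number of tokens. For standard softmax transformers, Dooley et al. (2026) bound the VC dimension polynomially in the number of tokens.

**This Work.** We obtain fixed size for operators without any activation function. The new step is the extraction of the cosine from an arbitrary oscillation, uniformly over a compact set of inputs. It was suggested by a principle of model theory: adding a sufficiently irregular set or function to the real field makes the integers definable (Hieronymi, 2010; Hieronymi and Walsberg, 2021). We do not use those theorems.

Several other ingredients are borrowed. The angle is that of Prüfer (1926). Storing tables in digits follows Bartlett, Maiorov and Meir (1998), and decoding them with a periodic function is in the spirit of Yarotsky (2021). Attention is used to imitate feed-forward layers by Huben and Morris (2023). The expansion in Lemma A.5 is of the type introduced by Chen and Chen (1995). The lower bounds use the methods of DeVore, Howard and Micchelli (1989) and Karpinski and Macintyre (1997).

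### 1.2 Contributions and Outline

For $d\ge2$ and unrestricted real weights, we prove the following.

1. Universal approximation at fixed size, in $C^s$ and $W^{s,p}$ norms, when the boundary or the inputs oscillate (Theorem 7).
2. Universal approximation in expectation at fixed size when the inputs oscillate almost surely, including lognormal Darcy data on the square (Theorem 8 and Corollary 9).
3. Lower bounds showing that fixed size is impossible with uniform attention, and impossible on any fixed grid (Theorem 11).

Section 2 defines the architecture and the oscillation condition. Section 3 contains contributions 1 and 2, and Section 4 contains contribution 3. Section 5 lists open questions. The longer proofs are in the appendices.

### 1.3 Notation

Throughout, $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $d\ge2$. Inputs take values in $\mathbb R^r$, and $u_1$ is the first component of $u$. The output space $\mathcal Z$ is $C^s(\bar D;\mathbb R^{r'})$ or $W^{s,p}(D;\mathbb R^{r'})$, with $s\ge0$ an integer and $1\le p<\infty$. Polynomials are dense in both spaces. A *segment* is an affine map defined on $[0,1]$. Derivatives of continuous functions are understood as distributions.

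## 2 Attention Networks and Oscillation

### 2.1 Set-Up

**Definition 1.** An *attention network* of width $m$ and depth $L$ is given by

$$
v^{0}(x)=W_{\rm in}\big(u(x),x\big)+b_{\rm in},\qquad
v^{l}=v^{l-1}+\mathsf A(v^{l-1};Q_l,K_l,V_l),\qquad
\mathsf G(u;\theta)=W_{\rm out}v^{L},
$$

where $Q_l,K_l,V_l\in\mathbb R^{m\times m}$ for $l=1,\dots,L$. The vector $\theta$ collects the $3Lm^2+m(d+r+r'+1)$ real parameters.

This is the transformer neural operator of Calvello et al. with one head, a bias in the lifting, and the feed-forward blocks set to zero. As in their universality theorems, layer normalization is omitted. Remark 10 restores it for the uniform norm.

### 2.2 The Oscillation Condition

**Definition 2.** Let $k\ge1$. A function $g\in C([0,1])$ is *$k$-oscillating* if, for every $n$, there are nonnegative $\varphi_1,\dots,\varphi_n\in C_c^\infty(0,1)$, each supported to the left of the next, such that

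$$
(-1)^j\langle g^{(k)},\varphi_j\rangle>0,\qquad j=1,\dots,n .
$$

**Lemma 3.** Suppose there are infinitely many points of $(0,1)$ near which $g\in C([0,1])$ is not $C^k$. Then $g$ is $(k+2)$-oscillating.

*Proof.* If $g^{(k+2)}$ has one sign on an open interval, then $g^{(k)}$ is convex or concave there, and hence continuous. So in every neighborhood of each given point, $g^{(k+2)}$ takes both signs on nonnegative test functions. Choose $n$ such points with disjoint neighborhoods, and alternate the signs. ∎

**Definition 4.** The pair $(D,\mathcal K)$ is *admissible of order $k$* if one of the following holds.

* **(B)** The set $\mathcal K$ is compact in $L^1(D;\mathbb R^r)$. In some Cartesian coordinates $y=(y',y_d)$ there are an open box $B=B'\times(0,H)$ and a continuous $\rho:\overline{B'}\to(0,H)$ with
$$D\cap B=\{y\in B:y_d<\rho(y')\}.$$
For some segment $\iota$ in $B'$ and some polynomial $p_0$ of degree at most $k$, the function $p_0\circ\rho\circ\iota$ is $k$-oscillating.
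* **(I)** The set $\mathcal K$ is compact in $C(\bar D;\mathbb R^r)$. There is a segment $\iota$ in $\bar D$ such that $u_1\circ\iota$ is $k$-oscillating for every $u\in\mathcal K$.

Condition (B) restricts only the domain. A compact subset of a $C^s$ or Sobolev space is compact in $L^1$, and the two topologies agree on it.

**Example 5.** Let $d=2$, and suppose that $\partial D$ fails to be a $C^k$ curve near infinitely many points. These points accumulate in some Lipschitz chart. By Lemma 3, condition (B) holds with order $k+2$.

**Example 6.** Let $\phi(t)=e^{-1/t^2}\sin(1/t)$, with $\phi(0)=0$, and set

$$
D=\{y\in\mathbb R^d:\ |y|^2<1+c\,\phi(y_1)\}.
$$

Since $\phi$ and $\phi''$ are bounded, $D$ is convex with $C^\infty$ boundary for all small $c>0$. Above the $y_1$-axis the boundary satisfies $\rho^2=1-y_1^2+c\phi(y_1)$, whose third derivative is $c\phi'''$. By the mean value theorem, every derivative of $\phi$ changes sign infinitely often near $0$. Thus (B) holds with order $3$.

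## 3 Universal Approximation at Fixed Size

**Theorem 7.** For all $d\ge2$ and $r,r',k\ge1$ there are integers $m$ and $L$ with the following property. If $(D,\mathcal K)$ is admissible of order $k$ and $\mathsf G^\dagger:\mathcal K\to\mathcal Z$ is continuous, then

$$
\inf_\theta\ \sup_{u\in\mathcal K}\|\mathsf G^\dagger(u)-\mathsf G(u;\theta)\|_{\mathcal Z}=0 ,
$$

where the infimum is over attention networks of width $m$ and depth $L$.

*Proof.* See Appendix A. ∎

On the domains of Examples 5 and 6, one architecture therefore covers every target, compact set and norm in the universality theorems of Calvello et al., for given $r$ and $r'$. On a square, the data can supply the oscillation.

**Theorem 8.** Let $\mu$ be a Borel probability measure on $C(\bar D;\mathbb R^r)$. Suppose that, for some segment $\iota$ in $\bar D$, the function $u_1\circ\iota$ is $k$-oscillating for $\mu$-almost every $u$. Let $1\le q<\infty$ and $\mathsf G^\dagger\in L^q(\mu;\mathcal Z)$. Then, with the same $m$ and $L$,

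$$
\inf_\theta\ \mathbb E_{u\sim\mu}\|\mathsf G^\dagger(u)-\mathsf G(u;\theta)\|_{\mathcal Z}^q=0 .
$$

*Proof.* See Appendix A. ∎

We apply this to a benchmark of Calvello et al. (2025, Section 6.2.2). There $D=(0,1)^2$ and the input is $a=e^Z$. The field $Z$ is centered Gaussian with covariance $12^2(-\Delta+6^2I)^{-2}$, where $\Delta$ is the Neumann Laplacian on functions of mean zero. The target $\mathsf G^\dagger(a)$ is the solution $w\in H^1_0(D)$ of $-\nabla\cdot(a\nabla w)=1$.

**Corollary 9.** There are absolute constants $m$ and $L$ such that, in this problem,

$$
\inf_\theta\ \mathbb E\,\|\mathsf G^\dagger(a)-\mathsf G(a;\theta)\|_{H^1}^2=0 .
$$

*Proof.* We have

$$
Z(x)=\sum_{n\ne0}c_n\xi_n\cos(\pi n_1x_1)\cos(\pi n_2x_2),
$$

summed over pairs of nonnegative integers, with independent standard normal $\xi_n$ and $c_n\asymp|n|^{-2}$. The series converges uniformly almost surely, by Kolmogorov's criterion and the Itô–Nisio theorem. Since $\|\mathsf G^\dagger(a)\|_{H^1}\le Ce^{\|Z\|_\infty}$, Fernique's theorem shows that the target is square integrable.

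Fix an interval $J\subset(0,1)$ with rational endpoints and a nonzero $\chi\ge0$ in $C_c^\infty(J)$. The variable

$$
X_j=\int_0^1 Z(t,\tfrac12)\chi(t)\cos(\pi jt)\,dt
$$

is Gaussian. For large $j$, the mode $n=(j,0)$ alone gives it standard deviation at least $cj^{-2}$. Hence $\mathbb P(|X_j|\le j^{-5/2})\to0$.

If $Z(\cdot,\frac12)$ is $C^3$ on $J$, then $X_j=O(j^{-3})$, so $|X_j|\le j^{-5/2}$ for all large $j$. By Fatou's lemma this event has probability zero. Thus almost surely neither $Z(\cdot,\frac12)$ nor its exponential is $C^3$ on any interval. Apply Lemma 3 and then Theorem 8 with $k=5$. ∎

**Remark 10 (Layer Normalization).** For $\mathcal K$ compact in $C(\bar D;\mathbb R^r)$ and error in the uniform norm, Theorem 7 extends to the normalized architecture of Calvello et al. (2025, Section 4.2), provided its stabilizing constant $\epsilon$ is positive.

To see this, add a channel that keeps the sum of all channels zero. Scale the state by $\delta$, and divide $Q_l$, $K_l$ and $W_{\rm out}$ by $\delta$. Set the normalization gains to $\sqrt\epsilon$ and the shifts to zero. Each normalization then multiplies the state by $1+O(\delta^2)$. A feed-forward bias in one extra initial layer replaces $b_{\rm in}$. As $\delta\to0$, the output converges uniformly to that of the original network.

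## 4 Lower Bounds

Theorem 7 needs both nonuniform attention and the continuum. To make this precise, define an *averaging network* of width $m$ and depth $L$ by

$$
v^0(x)=\Phi_0(u(x),x),\qquad v^l(x)=\Phi_l\Big(v^{l-1}(x),\ \frac1{|D|}\int_Dv^{l-1}\Big)\in\mathbb R^m,
$$

with output $\Phi_{L+1}(v^L(x),x)$ and arbitrary continuous maps $\Phi_l$. This class contains the networks with $Q=K=0$ used by Calvello et al., for any continuous activation.

An *$N$-point discretization* replaces the integrals in (1) by a fixed quadrature with nodes $y_1,\dots,y_N$ and positive weights.

**Theorem 11.** Let $r=r'=1$. For every $D$ there are $c>0$ and a set $\mathcal K$ satisfying (I) with order $3$ such that the following hold.

1. For some bounded linear operator $\mathsf G^\dagger$ on $C(\bar D)$, every averaging network of width $m$ and depth $L$ has uniform error at least $c\,(mL)^{-1/d}$ on $\mathcal K$.
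2. Fix $m$, $L$ and an $N$-point discretization. Suppose that every $1$-Lipschitz functional on $\mathcal K$ is approximated within $\varepsilon$ by the output at $y_1$ of some discretized attention network of this size. Then
$$N\ge c'\exp(c\,\varepsilon^{-d}),$$
where $c'>0$ depends only on $D$, $m$ and $L$.

*Proof.* See Appendix B. ∎

The exponential cost that disappears from the parameter count thus returns in the resolution needed to evaluate the network.

## 5 Conclusions

When the boundary or the data oscillate, continuum attention with unrestricted weights is universal at fixed size. In those settings no positive lower bound on the error can depend on the parameter count alone, once that count exceeds a constant. A meaningful bound must also account for the weights, their precision or the resolution. The construction is not a practical algorithm, and it leaves three questions open.

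1. Can the oscillation condition be dropped, for instance for analytic inputs on the cube? The answer is no if the real exponential field has an o-minimal expansion closed under parametric integration. The outputs of one architecture on $u=0$ would then have a bounded number of sign changes along a line. We have no unconditional proof.
2. Does Theorem 7 hold for $d=1$? Our proof uses a second coordinate.
3. How do the required weights depend on the size of the oscillations? We give no upper bound on them.

## Appendix A. Proofs of the Approximation Theorems

Let $(D,\mathcal K)$ be admissible of order $k$. A translation and dilation of $x$ can be absorbed in the lifting and does not alter the form of (1). We may therefore assume that the closure of $\Omega=(0,1)^d$ lies in $D$. We write $O(1)$ for a bound depending only on $d,r,r',k$.

### A.1 Programs and Their Cost

A *field* is a continuous real function on $\mathcal K\times\bar D$. We usually suppress its argument $u$. Define

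$$
Su(x)=\frac{\int_De^{x\cdot y}u(y)\,dy}{\int_De^{x\cdot y}\,dy}.
$$

The *base fields* are $1$, the coordinates of $x$, the components of $Su$ and, in case (I), the components of $u$. Given finitely many fields $a_i,b_i$ and a field $v$, an *attention step* with score $\sigma(x,y)=\sum_ia_i(x)b_i(y)$ and value $v$ returns the field

$$
\langle v\rangle_\sigma(x)=\frac{\int_De^{\sigma(x,y)}v(y)\,dy}{\int_De^{\sigma(x,y)}\,dy}.
$$

A *program* of length $n$ is a sequence of $n$ attention steps. In each step, $a_i$, $b_i$ and $v$ lie in the span of the base fields and the results of earlier steps. An *output* of the program is any element of the final span.

A network of depth $L=n+r$ and width $m=L+d+r+1$ runs such a program. The lifting writes $(1,x,u)$ followed by $L$ zeros. Each layer fills one empty channel, and the first $r$ layers compute $Su$. Every bilinear form in the channels can be written as $\langle Qv(x),Kv(y)\rangle$ with $Q=I$. In case (B), the input occurs only as a value in the first $r$ layers, so all integrals converge. Shorter programs are padded by layers with $V=0$.

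A finite tuple of fields has *cost at most $n$* if it is a uniform limit of tuples of outputs of programs of length $n$. Three rules follow.

* **(C1)** Linear combinations are free. Joining two tuples at most adds their costs, since programs can be concatenated.
* **(C2)** A uniform limit of tuples of cost at most $n$ has cost at most $n$.
* **(C3)** Appending $\langle v\rangle_\sigma$ to a tuple containing $v$ and the $a_i,b_i$ raises the cost by at most one. Indeed, $\langle v\rangle_\sigma$ is continuous under uniform convergence of these bounded fields.

An operation is *elementary* if appending its result to a tuple containing its arguments raises the cost by $O(1)$. By (C2), the parameters of such an operation may be sent to a limit at no cost, provided the convergence is uniform. Most of our limits come from the next lemma.

**Lemma A.1.** Let $X$ be a bounded open set, let $\kappa_\alpha:\bar X\to\mathbb R^n$ be an equicontinuous family, and let $z_\alpha\in\kappa_\alpha(\bar X)$. Consider the probability measures on $X$ with densities proportional to $e^{-\lambda|\kappa_\alpha-z_\alpha|^2}$. For each $\eta>0$, the mass of $\{|\kappa_\alpha-z_\alpha|>\eta\}$ tends to zero as $\lambda\to\infty$, uniformly in $\alpha$.

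*Proof.* The set $\{|\kappa_\alpha-z_\alpha|\le\eta/2\}$ contains the intersection of $X$ with a ball of fixed radius centered in $\bar X$. By compactness, all such intersections have measure at least some $c>0$. The mass in question is at most $|X|c^{-1}e^{-3\lambda\eta^2/4}$. ∎

### A.2 Elementary Operations

A *planar field* is a continuous function $F(u,t,\ell)$ on $\mathcal K\times[0,1]^2$. We identify it with the field $F(u,\bar x_1,\bar x_2)$, where $\bar x_i=\min(1,\max(0,x_i))$.

**Lemma A.2.** The following operations are elementary.

* (a) Products, absolute values, maxima and minima of two fields.
* (b) Attention with $D$ replaced by $D\cap B$, for an open box $B$ of any orientation that meets $D$.
* (c) The reciprocal of a positive field, and the exponential of any field.
* (d) Substitution $w(u,\psi(u,x))$, where $\psi$ is a $d$-tuple of fields with values in $\bar D$.
* (e) For planar fields $a_i,b_i,v$, *slice attention*
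$$
(t,\ell)\mapsto\frac{\int_0^1e^{\sum_ia_i(t,\ell)b_i(\tau,\ell)}\,v(\tau,\ell)\,d\tau}{\int_0^1e^{\sum_ia_i(t,\ell)b_i(\tau,\ell)}\,d\tau}.
$$
* (f) The primitive $\int_0^tv(\tau,\ell)\,d\tau$ of a planar field.
* (g) The derivative $\partial_tF$, when both $F$ and $\partial_tF$ are planar fields.

*Proof.* (a) The function

$$
z\mapsto\int_Dy_1e^{zy_1}dy\Big/\int_De^{zy_1}dy
$$

is smooth, and its derivative is a positive variance. Its limits at $\mp\infty$ are $\inf_Dy_1$ and $\sup_Dy_1$. Rescale it affinely to an increasing bijection $f:\mathbb R\to(-1,1)$. One attention step computes $f(a)$ from $a$.

Since $f$ is not affine, $f''(z_0)\ne0$ for some $z_0$. Uniformly for bounded $a$,

$$
a^2=\lim_{\delta\to0}\frac{f(z_0+\delta a)+f(z_0-\delta a)-2f(z_0)}{\delta^2f''(z_0)},\qquad |a|=\lim_{\lambda\to\infty}a\,f(\lambda a).
$$

Polarization gives products, and absolute values give maxima and minima.

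From now on we may use scores $-\lambda|\psi(x)-\kappa(y)|^2$ for tuples $\psi,\kappa$ of length at most $d$, by expanding the square.

(b) Let $\Delta_B(y)$ be the sum of the positive parts of the $2d$ affine functions whose negativity defines $B$. It has cost $O(1)$ and vanishes exactly on $\bar B$. Add $-\lambda\Delta_B(y)$ to the score and let $\lambda\to\infty$. The original score and value are bounded, so dominated convergence gives a uniform limit.

(c) Choose $0<c<\min a$. Attend over $\Omega$ with value $y_1$ and score $\lambda(2cy_1-a(x)y_1^2)$. The density is proportional to $e^{-\lambda a(y_1-c/a)^2}$, so by Lemma A.1 the result tends uniformly to $c/a$.

For a positive field $z$, attention over $\Omega$ with value $y_1$ and score $z(x)y_1$ returns

$$
\frac1{1-e^{-z}}-\frac1z .
$$

Two reciprocals recover $e^{-z}$. Taking $z=c-a$ with $c>\max a$ gives a constant multiple of $e^a$.

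(d) Use the value $w(y)$ and the score $-\lambda|\psi(x)-y|^2$. Apply Lemma A.1 and the uniform continuity of $w$.

(e) Attend over $\Omega$, and add $-\lambda(\bar x_2-y_2)^2$ to the score. Divide the numerator and denominator by $\int_0^1e^{-\lambda(\bar x_2-y_2)^2}dy_2$. By Lemma A.1 they converge uniformly to the two slice integrals.

(f) Use slice attention with the score $-e^{-\lambda t}e^{\lambda\tau}$, and multiply the result by $t$. The weight $\exp(-e^{\lambda(\tau-t)})$ tends to $\mathbf 1_{\tau<t}$ in $L^1(0,1)$, uniformly in $t$. This gives uniform convergence to the primitive for $t\ge\eta$, for each $\eta>0$. For $t\le\eta$, both the approximation and the primitive are bounded by $\eta\|v\|_\infty$.

(g) By (d), the quotient

$$
\delta^{-1}\big[F((1-\delta)t+\delta,\ell)-F((1-\delta)t,\ell)\big]
$$

is elementary. It converges uniformly to $\partial_tF$ as $\delta\to0$. ∎

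By (d) we may exchange $t$ and $\ell$. By (e) with zero score we may integrate in either variable.

Write $\Gamma_\lambda$ for slice attention with score $-\lambda(t-\tau)^2$. All $t$-derivatives of $\Gamma_\lambda F$ are planar fields. By Lemma A.1, $\Gamma_\lambda F\to F$ uniformly as $\lambda\to\infty$.

### A.3 From an Oscillation to the Cosine

This is the only place where the oscillation condition is used.

**Lemma A.3.** For every $\omega>0$, the planar field $\cos(\omega t)$ has cost $O(1)$. The bound does not depend on $\omega$.

*Proof.* We proceed in five steps.

*Step 1: an oscillating field.* In case (I), put $g(u,t)=u_1(\iota(t))$, which is obtained by substitution.

In case (B), attend over $D\cap B$ with score $-\lambda|\iota(t)-y'|^2$ and value $2y_d$, in the coordinates of the chart. The result is

$$
\frac{\int_{B'}e^{-\lambda|\iota(t)-y'|^2}\rho(y')^2\,dy'}{\int_{B'}e^{-\lambda|\iota(t)-y'|^2}\rho(y')\,dy'},
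$$

which tends uniformly to $\rho(\iota(t))$. Put $g(u,t)=p_0(\rho(\iota(t)))$.

In both cases $g$ has cost $O(1)$, and $g(u,\cdot)$ is $k$-oscillating for every $u\in\mathcal K$.

*Step 2: a smooth field with many sign changes.* Choose $n$ with $(n-3)\pi\ge\omega/2$. For $u_0\in\mathcal K$, take test functions $\varphi_1,\dots,\varphi_n$ from Definition 2 for $g(u_0,\cdot)$, normalized to have integral one.

The functionals $F\mapsto\langle F^{(k)},\varphi_j\rangle$ are continuous in the uniform norm. Hence there is $\eta>0$ such that

$$
(-1)^j\big\langle\partial_t^k\Gamma_\lambda g(u,\cdot),\varphi_j\big\rangle>\eta,\qquad j=1,\dots,n,
$$

for all $u$ near $u_0$ and all large $\lambda$. A finite cover of $\mathcal K$ gives a common $\eta$ and a common $\lambda$.

Set $h=\eta^{-1}\partial_t^k\Gamma_\lambda g$. The fields $h,h',h''$ have cost $O(1)$, where primes denote $t$-derivatives. For every $u\in\mathcal K$ there are points $t_1<\dots<t_n$ with

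$$
(-1)^jh(u,t_j)>1. \tag{2}
$$

*Step 3: most levels are crossed transversally.* Define

$$
\gamma(t,\ell)=h'(t)+i\,(h(t)-\ell).
$$

Let $\delta=J^{-2}$ with $J$ a positive integer. Call $(u,\ell)$ *good* if $|\gamma(t,\ell)|\ge\delta$ for all $t\in[0,1]$. Put $M=1+\max|h''|$, with the maximum taken over $u$ and $t$. We claim that, for every $u$,

$$
\big|\{\ell\in[0,1]:(u,\ell)\text{ is not good}\}\big|\le(M+2)\sqrt\delta. \tag{3}
$$

Divide $[0,1]$ into $J$ intervals of length $\sqrt\delta$. If one of them contains a point where $|h'|<\delta$, then $|h'|\le M\sqrt\delta$ throughout it. Its image under $h$ then has length at most $M\delta$. Every level that is not good lies within $\delta$ of such an image. These levels have total measure at most $J(M+2)\delta$, which proves (3).

*Step 4: the winding angle.* Let $R=\max(|\gamma|^2,\delta^2)$, and define

$$
\Theta(t,\ell)=\int_0^t\frac{h'(\tau)^2-(h(\tau)-\ell)h''(\tau)}{R(\tau,\ell)}\,d\tau,\qquad
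Y(t,\ell)=\frac{\operatorname{Re}\big[\gamma(t,\ell)^2\,\overline{\gamma(0,\ell)}^{\,2}\big]}{R(t,\ell)R(0,\ell)} .
$$

By Lemma A.2 both have cost $O(1)$. Moreover $|Y|\le1$ everywhere.

Fix a good pair $(u,\ell)$. Then $R=|\gamma|^2$, and $\gamma=|\gamma|e^{i\vartheta}$ for a continuously differentiable function $\vartheta$ of $t$. The integrand defining $\Theta$ equals $\operatorname{Im}(\gamma'/\gamma)=\vartheta'$. Therefore

$$
\Theta=\vartheta-\vartheta(0),\qquad Y=\cos2\Theta. \tag{4}
$$

We have $\vartheta(t)\in\pi\mathbb Z$ exactly when $h(t)=\ell$, and at each such point $\vartheta'=1$. So $\vartheta$ crosses multiples of $\pi$ only upward. It attains each multiple at most once, and every multiple it attains exceeds $\vartheta(0)-\pi$.

By (2), the function $h-\ell$ has at least $n-1$ zeros. Thus $\vartheta$ attains $n-1$ distinct multiples of $\pi$, and $\max_t\Theta>(n-3)\pi$. Since $\Theta(0,\ell)=0$, the range of $\Theta(\cdot,\ell)$ contains $[0,\omega/2]$.

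*Step 5: reading the cosine.* Let $E_\lambda(t,\ell)$ be slice attention with value $Y$ and score

$$
-\lambda\big(\Theta(\tau,\ell)-\omega t/2\big)^2 .
$$

Then $|E_\lambda|\le1$. The functions $\Theta(u,\cdot,\ell)$ are equicontinuous. By Lemma A.1 and (4), $E_\lambda(t,\ell)\to\cos(\omega t)$ uniformly over $t$ and all good pairs. With (3), this gives

$$
\limsup_{\lambda\to\infty}\ \sup_{u,t}\Big|\int_0^1E_\lambda(t,\ell)\,d\ell-\cos(\omega t)\Big|\le2(M+2)\sqrt\delta .
$$

The cost of the integral is $O(1)$, independently of $\omega$, $\delta$ and $\lambda$. Since $M$ does not depend on $\delta$, we may let $\delta\to0$ and apply (C2). ∎

In particular, taking the cosine of a nonnegative field $a$ is elementary: choose $\omega>\max a$ and substitute $t=a/\omega$.

### A.4 From the Cosine to All Fields

**Lemma A.4.** Every $F\in C([0,1]^2)$, regarded as a planar field independent of $u$, has cost $O(1)$.

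*Proof.* By scaling, assume $|F|\le1$. Fix integers $J,b\ge2$ and $\eta\in(0,1)$. Define

$$
\beta(t)=\max\big(0,\cos(2\pi Jt)-1+\eta\big),\qquad
\nu(t)=\frac{\int_0^t\beta}{\int_0^{1/J}\beta}-\frac12 .
$$

The function $\beta$ consists of identical bumps centered at the points $j/J$. Off these bumps, $\nu(t)=j$ for $t\in(j/J,(j+1)/J)$. The total length of the bumps tends to zero with $\eta$, independently of $J$.

For $0\le j,j'<J$, put

$$
i=Jj+j',\qquad z_i=\frac{\arccos F(j/J,j'/J)}{2\pi},\qquad a_i=\lfloor bz_i\rfloor ,
$$

and let $\xi=\sum_{i=0}^{J^2-1}a_ib^{-i-1}$. Both $z_i$ and the fractional part of $b^i\xi$ lie in $[a_i/b,(a_i+1)/b)$.

The planar field

$$
w(t,\ell)=\cos\big(2\pi\xi\,b^{\,J\nu(t)+\nu(\ell)}\big)
$$

has cost $O(1)$ and satisfies $|w|\le1$. On the cell indexed by $(j,j')$, away from the bumps, it is within $2\pi/b$ of $F(j/J,j'/J)$. Hence $w\to F$ in $L^1([0,1]^2)$ as $J,b\to\infty$ and $\eta\to0$.

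Let $\Gamma^{(2)}_\lambda$ denote smoothing by $\Gamma_\lambda$ in both variables. For fixed $\lambda$ its kernel is bounded, so $\Gamma^{(2)}_\lambda w\to\Gamma^{(2)}_\lambda F$ uniformly. By (C2), $\Gamma^{(2)}_\lambda F$ has cost $O(1)$. Let $\lambda\to\infty$ and apply (C2) again. ∎

**Lemma A.5.** Every field has cost $O(1)$.

*Proof.* Let $P:[0,1]\to\bar\Omega$ be a continuous surjection. By Lemma A.4 and substitution,

$$
U(u,t)=Su(P(t))\in\mathbb R^r
$$

has cost $O(1)$.

The map $u\mapsto U(u,\cdot)$ is injective. Indeed, the function $x\mapsto\int_De^{x\cdot y}(u-\tilde u)(y)\,dy$ is entire. If it vanishes on $\Omega$, it vanishes identically, and uniqueness of the Fourier transform gives $u=\tilde u$.

We first treat planar fields independent of $\ell$. Consider the finite sums

$$
\sum_{j=1}^Jc_j(t)\exp\Big(\int_0^1\alpha_j(\tau)\cdot U(u,\tau)\,d\tau\Big), \tag{5}
$$

with $c_j$ and $\alpha_j$ continuous. They form an algebra that contains the constants and separates the points of $\mathcal K\times[0,1]$. By the Stone–Weierstrass theorem they are dense in $C(\mathcal K\times[0,1])$.

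Choose disjoint closed intervals $I_1,\dots,I_J\subset[0,1]$ of positive length. Take a continuous $\alpha(t,\ell)$ that equals $\alpha_j(t)$ for $\ell\in I_j$. Take continuous functions $\chi_j$ supported in $I_j$ with integral one, and put $c(t,\ell)=\sum_jc_j(t)\chi_j(\ell)$. Then (5) equals

$$
\int_0^1c(t,\ell)\exp\Big(\int_0^1\alpha(\tau,\ell)\cdot U(u,\tau)\,d\tau\Big)\,d\ell .
$$

By Lemmas A.2 and A.4 this has cost $O(1)$, independently of $J$. By (C2), so does every element of $C(\mathcal K\times[0,1])$.

Now let $w$ be any field. Extend it continuously to $\mathcal K\times\hat\Omega$, where $\hat\Omega$ is a closed cube containing $\bar D$. Let $\hat P:[0,1]\to\hat\Omega$ be a continuous surjection. We have shown that $\hat P(t)$ and $w(u,\hat P(t))$ have cost $O(1)$.

Attend over $\Omega$ with value $w(u,\hat P(y_1))$ and score $-\lambda|x-\hat P(y_1)|^2$. By Lemma A.1, the result tends uniformly to $w(u,x)$. ∎

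### A.5 The Output Layer

It remains to control derivatives of the output, and to bound the network outside $\mathcal K$.

**Lemma A.6.** Let $T(u)(x)=\sum_iF_i(u)p_i(x)$ be a finite sum, where the $F_i$ are bounded and continuous on a set $\mathcal X$ of inputs and the $p_i$ are $\mathbb R^{r'}$-valued polynomials. For every $s$ and $\varepsilon>0$ there is $M_1$ with the following property. Whenever $\mathcal K\subset\mathcal X$ and $(D,\mathcal K)$ is admissible of order $k$, some attention network of width and depth $O(1)$ satisfies

$$
\sup_{u\in\mathcal K}\|\mathsf G(u;\theta)-T(u)\|_{C^s}\le\varepsilon,\qquad
\sup_{u\in C(\bar D;\mathbb R^r)}\|\mathsf G(u;\theta)\|_{C^s}\le M_1 .
$$

*Proof.* Choose an invertible affine map $A$ with $A(\bar D)\subset\Omega$, and put $v(u,y)=T(u)(A^{-1}y)$. Define

$$
T_\lambda(u)(x)=\frac{\int_De^{2\lambda Ax\cdot y-\lambda|y|^2}v(u,y)\,dy}{\int_De^{2\lambda Ax\cdot y-\lambda|y|^2}\,dy}. \tag{6}
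$$

This is the quotient of the Gaussian mollifications of $\mathbf 1_Dv$ and $\mathbf 1_D$, evaluated at $Ax$. As $\lambda\to\infty$, these converge to $v$ and $1$ with all derivatives on compact subsets of $D$. Since the $F_i$ are bounded, we can fix $\lambda$ such that

$$
\sup_{u\in\mathcal X}\|T_\lambda(u)-T(u)\|_{C^s}\le\varepsilon/2 .
$$

Fix also $M_0>\sup_{\mathcal X\times\bar D}|v|$. Neither choice depends on $\mathcal K$.

Let $f$ be the bijection from the proof of Lemma A.2(a), applied componentwise. By Lemma A.5, the tuple $z=f^{-1}(v/M_0)$ has cost $O(1)$. Let $\tilde z$ be a program output approximating it on $\mathcal K\times\bar D$. Let $\tilde n(y)$ be a program output approximating $|y|^2$ with error at most one. By the proof of Lemma A.2(a), we can compute $\tilde n$ from the coordinates alone.

In (6), replace $v$ by $M_0f(\tilde z)$ and $|y|^2$ by $\tilde n(y)$. The resulting function is exactly the output of a program with $2r'$ further steps.

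It depends on $x$ only through the factor $e^{2\lambda Ax\cdot y}$. Differentiation under the integral therefore shows that it tends to $T_\lambda(u)$ in $C^s$, uniformly on $\mathcal K$, as the two approximations improve. This gives the first bound.

For every continuous input, each component of the value is bounded by $M_0$, and $\tilde n$ does not depend on the input. So the $C^s$ norm of the output is bounded in terms of $D,A,\lambda,s,r'$ and $M_0$. This gives the second bound. ∎

*Proof of Theorem 7.* Cover the compact set $\mathsf G^\dagger(\mathcal K)$ by finitely many open $\varepsilon$-balls of $\mathcal Z$ centered at polynomials $p_i$. Let $F_i$ be a partition of unity on $\mathcal K$ subordinate to their preimages. Then $T=\sum_iF_ip_i$ is within $\varepsilon$ of $\mathsf G^\dagger$ on $\mathcal K$.

Apply Lemma A.6 with $\mathcal X=\mathcal K$, and use the continuous embedding of $C^s$ in $\mathcal Z$. The size is $O(1)$ for every $\varepsilon$, so padding gives a single pair $(m,L)$. ∎

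*Proof of Theorem 8.* Simple functions with polynomial values are dense in $L^q(\mu;\mathcal Z)$, and bounded continuous functions are dense in $L^q(\mu)$. It therefore suffices to approximate a map $T$ as in Lemma A.6, with $\mathcal X=C(\bar D;\mathbb R^r)$. Fix $\varepsilon>0$ and take the corresponding $M_1$.

For each $n$, the condition in Definition 2 is open in the uniform norm. So the inputs for which $u_1\circ\iota$ is $k$-oscillating form a Borel set, and this set has full measure. By inner regularity, for each $\delta>0$ it contains a compact set $\mathcal K$ with $\mu(\mathcal K)\ge1-\delta$.

This $\mathcal K$ satisfies (I). Lemma A.6 gives a network with

$$
\mathbb E\|\mathsf G(u;\theta)-T(u)\|_{C^s}^q\le\varepsilon^q+\delta\Big(M_1+\sup_{u}\|T(u)\|_{C^s}\Big)^q .
$$

Let $\delta\to0$ and then $\varepsilon\to0$. ∎

## Appendix B. Proof of the Lower Bounds

*Proof of Theorem 11.* Choose disjoint closed cubes $\Omega_1$ and $\Omega_2=\Omega_1+e$ in $D$. Let $u_0\in C(\bar D)$ be nowhere differentiable along a segment in $\Omega_2$, and set

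$$
\mathcal K=\{u_0+w:\ w\text{ is }1\text{-Lipschitz and supported in }\Omega_1\}.
$$

This set is compact by the Arzelà–Ascoli theorem. By Lemma 3 it satisfies (I) with order $3$.

For every $n$, the cube $\Omega_1$ contains $n$ disjoint open balls of radius $h_n=c_0n^{-1/d}$, where $c_0>0$ depends only on $\Omega_1$. Let $w_i$ be the cone of slope one and height $h_n$ on the $i$th ball. Then

$$
u_a=u_0+\sum_{i=1}^na_iw_i\in\mathcal K\qquad\text{for all }a\in[-1,1]^n .
$$

*Part 1.* Let $\Pi$ be the nearest-point projection onto $\Omega_1$, and define $\mathsf G^\dagger(u)(x)=u(\Pi(x-e))$. Take $n=mL+1$.

The $mL$ scalar averages computed by the network depend continuously on $a$. By the Borsuk–Ulam theorem, they agree for $u_a$ and $u_{-a}$ at some $a$ with $\|a\|_\infty=1$. These two inputs coincide on $\Omega_2$. By induction over the layers, the two outputs coincide there as well.

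The two targets differ by $2h_n$ at some point of $\Omega_2$. One of the two errors is therefore at least

$$
h_n\ge c_0(2mL)^{-1/d}.
$$

*Part 2.* For $\varepsilon\ge c_0$ the claim follows by taking $c'$ small, so assume $\varepsilon<c_0$. Let $n$ be the largest integer with $h_n>\varepsilon$. Then $n\ge(c_0/\varepsilon)^d-1$.

The $2^n$ inputs $u_a$ with $a\in\{-1,1\}^n$ are at mutual distance $2h_n$. Every assignment of the values $\pm h_n$ to them is thus $1$-Lipschitz, and extends to a $1$-Lipschitz functional on $\mathcal K$ by McShane's theorem. By hypothesis, the signs of the discretized outputs shatter these $2^n$ inputs.

We use the following bound (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14). If a classifier with $W$ real parameters is evaluated by at most $T$ arithmetic operations, comparisons and exponentials, then its VC dimension is at most $CW^2T^2$, with $C$ an absolute constant.

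Here $W$ depends only on $d,m,L$, and $T\le C(d,m,L)N^2$. Hence $2^n\le C'(d,m,L)N^4$, which gives the claim. ∎

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

E. Calvello, N. B. Kovachki, M. E. Levine and A. M. Stuart. Continuum attention for neural operators. *JMLR* 26, 2025. arXiv:2406.06486.

T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks* 6, 1995.

R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

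T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.

T. Furuya, D. Mis, I. Dokmanić, M. V. de Hoop and M. Lassas. Function graph transformers universally approximate operators between function spaces. arXiv:2605.17968, 2026.

P. Hieronymi. Defining the set of integers in expansions of the real field by a closed discrete set. *Proc. Amer. Math. Soc.* 138, 2010.

P. Hieronymi and E. Walsberg. A tetrachotomy for expansions of the real ordered additive group. *Selecta Math.* 27, 2021.

R. Huben and V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.

S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.

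S. Lanthaler, Z. Li and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

B. Li, Z. Shen, H. Yang and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.

H. Prüfer. Neue Herleitung der Sturm-Liouvilleschen Reihenentwicklung stetiger Funktionen. *Math. Ann.* 95, 1926.

C. Schwab, A. Stein and J. Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835, 2023.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

H. Yan, Z. Shi, Y. Xi, P. Chen and W. Liao. Neural scaling laws of transformer operator network. arXiv:2609.33533, 2026.

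D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
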